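# Asymptotic Coordination by Strategic Inventories under Cheap Storage: One Retailer, or Cournot Retailers with Refunds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strategic inventories are known to soften double marginalization. We show that over a long horizon they can remove it. A manufacturer posts a linear wholesale price in each of $T$ periods, retailers store goods at unit cost $h$, and market revenue is smooth and strictly concave. With one retailer, the channel's total loss relative to vertical integration is $O(\sqrt T+hT^2)$ in every pure subgame-perfect equilibrium in which her continuation profit depends only on the date and her stock. The same bound holds for any number of identical Cournot retailers, under an explicit equilibrium selection, if surplus stock is refundable at the current wholesale price and demand meets a curvature condition. In this second setting, the loss per period vanishes as $T$ grows if and only if $hT\to0$. With linear demand, refunds and free storage, the pure equilibrium outcome is unique, uses no refunds, Pareto-dominates price commitment for every $T\ge2$, and has a loss of exact order $\sqrt T$.

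**Keywords:** Strategic inventories; Channel coordination; Cournot oligopoly; Dynamic games; Holding cost

## 1. Introduction

### 1.1. Background

When a manufacturer and his retailers each add a margin, consumers pay more, and the firms jointly earn less, than under vertical integration (Spengler, 1950). The usual remedy is a richer contract. Anand et al. (2008) identify a partial remedy that needs only linear prices. A retailer stores goods in order to weaken her future demand, and the manufacturer answers with a lower future price.

In two periods, this strategic inventory recovers only a small part of the loss. A supply relationship, however, lasts for many periods. This paper asks how much of the loss is recovered in the long run, and whether the answer depends on downstream competition.

### 1.2. Literature Review

Anand et al. (2008) solve the two-period game with one retailer and linear demand. They also show that strategic inventories remain relevant under general demand and longer horizons. Desai et al. (2010) study forward buying by competing retailers, and Arya and Mittendorf (2013) add consumer rebates. Li et al. (2022) find that strategic inventories can hurt all firms when two supply chains compete over two periods.

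Our starting point is Hu et al. (2021), who consider two Cournot retailers and two periods. They find that dynamic pricing Pareto-dominates commitment when the holding cost is low, and that the second retailer benefits consumers, the channel and society.

The closest efficiency results come from dynamic procurement, where one buyer accumulates stock over several rounds ahead of a selling season. Erhun et al. (2008) show, for linear demand, that the outcome approaches efficiency as rounds are added. Martínez-de-Albéniz and Simchi-Levi (2013) give conditions for a well-behaved equilibrium. They establish convergence for certain demand distributions when costs are stationary and storage is free, and they show that holding costs limit the gain. The broader idea that repeated trading removes distortions goes back to Coase (1972) and, for Cournot firms, to Allaz and Vila (1993).

To our knowledge, no corresponding theorem is available when consumers are served in every period, or when several retailers compete. Competition also makes the limit unclear. Each retailer can free-ride on her rivals' stock, while a wholesale price driven down to cost would produce too much output.

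We prove that the channel approaches the profit of an integrated monopolist when the horizon is long and storing a unit for the whole horizon is cheap. For one retailer, this holds for smooth, strictly concave revenue in a nonempty class of equilibria that contains every pure Markov perfect one. For several retailers, we also use refunds at the current price, a curvature condition and an equilibrium selection. Under those conditions we show that cheap storage is necessary as well. These proofs assume neither concavity nor differentiability of the equilibrium value functions.

Section 2 sets up the game, Section 3 states the findings, and Section 4 concludes. Proofs are in the appendices.

## 2. The Model

A manufacturer with zero production cost supplies $n\ge1$ identical retailers. Inverse demand $p$ is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$. It satisfies $p'<0$, $p(0)=a>0$ and $p(\bar Q)=0$ for some $\bar Q$. Revenue $R(Q)=Qp(Q)$ satisfies $R''<0$. Its maximiser is $Q^*$, and $R^*=R(Q^*)$.

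There are $T$ periods, **numbered backwards**, so period $t$ has $t$ periods left including itself. Initial stocks are zero, past actions are observed, and profits are not discounted. In period $t$:

1. Retailer $j$ opens with stock $I_j$, and the manufacturer posts $w\in[0,a]$.
2. The retailers simultaneously choose sales $x_j\in[0,\bar Q]$ and closing stocks $J_j\in[0,(t-1)\bar Q]$. The net order is $q_j=x_j+J_j-I_j$.
3. Retailer $j$ receives $p(\sum_i x_i)x_j$, pays the manufacturer, and incurs the holding cost $hJ_j$, where $h\ge0$.

*Without refunds*, she pays $w\max\{q_j,0\}$ and discards any surplus. *With refunds*, she pays $wq_j$, so a surplus is credited at the current price. We write $I$ and $J$ for total stocks. Throughout, an SPNE is a subgame-perfect Nash equilibrium in pure strategies.

An integrated firm earns $TR^*$. The *channel loss* is

$$\Lambda=TR^*-(\text{total profit of all firms})\ \ge0 .$$

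In the static Cournot game at price $w$, each retailer's profit is concave in her sales, because $p'<0$ and $R''<0$. Total output $X(w)$ in the symmetric equilibrium solves

$$\frac{(n-1)p(X)+R'(X)}{n}=w. \tag{1}$$

Thus $X$ is continuous and strictly decreasing, with $X(a)=0$ and $X(0)<\bar Q$. It equals $Q^*$ at the *coordinating price* $w^*=(n-1)p(Q^*)/n$.

Let $G(w)=R(X(w))-wX(w)\ge0$ be the retailers' joint static profit, and let $E(Q)=Qp''(Q)/p'(Q)>-2$. Differentiating (1) gives, for $w<a$,

$$G'(w)=-X\,\frac{2+E(X)}{n+1+E(X)}. \tag{2}$$

Put $\sigma=-G'(w^*)\in(0,Q^*]$.

*Assumption 1.* $G(w)\ge G(w^*)-\sigma(w-w^*)$ *for all* $w\in[0,a]$.

By (2), $G$ is convex when $n=1$, so the assumption is then automatic. It holds for every $n$ if $E$ is nondecreasing, for example if $p=a-bQ^\gamma$ with $b,\gamma>0$.

### 2.1 Dynamic Wholesale Contract

We study two settings.

**The monopoly setting** has one retailer and no refunds. An SPNE is *stock-based* if the retailer's continuation profit is a function $U_t(I)$ of the period and her opening stock. Every pure Markov perfect equilibrium is stock-based.

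**The Cournot setting** has $n\ge1$ retailers, refunds and Assumption 1. Consider strategies that depend only on the period, the total opening stock and the current price. Let $M_t(I)$ and $W_t(I)$ be the continuation profits of the manufacturer and the channel, with $M_0=W_0=0$, and put

$$U_t=W_t/n-M_t .$$

Such a profile is a *potential equilibrium* if, in each period $t+1$ and at each opening stock $I$:

(i) after any price $w$, each retailer sells $X(w)/n$ and keeps $J/n$, where $J$ maximises $U_t(J)-(w+h)J$ on $[0,nt\bar Q]$;

(ii) among the pairs $(w,J)$ allowed by (i), the pair played maximises $w(X(w)+J-I)+M_t(J)$.

For $n=1$, this is backward induction with ties resolved in the manufacturer's favour. For $n\ge2$, rule (i) selects an equilibrium of the retailers' stocking game. The idea of finding a Cournot equilibrium by maximising one function follows Bergstrom and Varian (1985) and Monderer and Shapley (1996). Our function bounds the gain from a deviation and need not be an exact potential.

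*Lemma 1*

*In the monopoly setting, a stock-based SPNE exists. With refunds, a potential equilibrium exists, and every potential equilibrium is an SPNE.*

Appendix A gives the proof. Under linear demand and free storage, no selection is needed. Define $A_1=B_1=1$ and

$$\lambda_t=\frac{(n+1)A_t}{(n+1)A_t+B_t},\qquad A_{t+1}=1+\lambda_t(2-\lambda_t)A_t,\qquad B_{t+1}=1+\lambda_t^2B_t. \tag{3}$$

*Lemma 2*

*Let $p=a-bQ$ and $h=0$, and allow refunds. For every $n$ and $T$, the SPNE outcome is unique. It is symmetric, with prices and total opening stocks*

$$w_t=\frac{a(n-1+y_t)}{2n},\qquad I_t=\frac{a(t-A_ty_t)}{b(n+1)},\qquad\text{where } y_T=\frac{T}{A_T},\quad y_t=\lambda_ty_{t+1}.$$

*All orders on this path are positive, and $I_t>0$ for $1\le t<T$. For $n=1$, the path is also the outcome of a stock-based SPNE without refunds.*

Appendix B gives the proof. For $n=T=2$, the prices are $63a/124$ and $55a/124$, and each retailer stores $7a/(186b)$. These are the values of Hu et al. (2021) at $h=0$.

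### 2.2 Commitment Wholesale Contract

The benchmark is a contract that fixes, for all periods, a price $w^C$ maximising $wX(w)$. The retailers then sell $X(w^C)$ in every period and need no inventory.

On $[0,w^*]$ we have $(wX)'=R'(X)X'-G'>0$. Hence $w^C>w^*$ and $X(w^C)<Q^*$. The channel loss under commitment is therefore a positive constant times $T$.

## 3. Results and Findings

### 3.1 Coordination of the Channel

Our main result bounds the loss under the dynamic contract.

*Proposition 1*

*There is a constant $K$, depending only on $p$ and $n$, such that for all $T\ge1$ and $h\ge0$,*

$$\Lambda\le K\left(\sqrt T+hT^2\right)$$

*in every stock-based SPNE of the monopoly setting and every potential equilibrium of the Cournot setting.*

Appendix C gives the proof. The intuition has two parts, which are clearest when $h=0$.

First, suppose the price reaches $w^*$. The manufacturer can secure his share of $R^*$ by never changing it. The retailers can secure theirs by holding $\sigma$ units for each remaining period. By Assumption 1, the change in the value of that stock then covers any effect of a price change on their margins. The two shares add up to $R^*$, so play from then on is efficient.

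Second, the channel's profit cannot depend much on the price at which play starts. If it did, adjusting the stock would create a large gain, and the manufacturer could collect part of it in a single period. His cumulative gains are at most of order $T$, so such opportunities must soon be exhausted. Hence every opening price is almost as efficient as $w^*$.

### 3.2 Inventory Holding Cost

The product $hT$ is the cost of storing a unit over the whole horizon. In the Cournot setting, it determines whether coordination occurs.

*Proposition 2*

*In the Cournot setting, there is $K_0>0$, depending only on $p$ and $n$, such that every potential equilibrium with $T\ge3$ satisfies*

$$\Lambda\ge K_0\min\{hT^2,\,T\}.$$

*Consequently, along any sequence of potential equilibria with $p$ and $n$ fixed and $T\to\infty$, we have $\Lambda/T\to0$ if and only if $hT\to0$.*

Appendix D gives the proof. Keeping the price near $w^*$ for $k$ periods takes a stock of order $k$, since the manufacturer would otherwise prefer a higher price. The cost of that stock is lost to the channel.

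### 3.3 Comparison of Dynamic vs. Commitment Contracts

Consumer surplus at output $Q$ is $\int_0^Qp(u)\,du-R(Q)$. Social welfare is consumer surplus plus channel profit.

*Proposition 3*

*In the equilibria of Proposition 1, the manufacturer earns at least his commitment profit. Fix $p$ and $n$, and let $T\to\infty$ with $hT\to0$. Then the time averages of the retail price, consumer surplus, channel profit and social welfare converge to their values under vertical integration. Consumers, the channel and society are eventually strictly better off than under commitment.*

Under linear demand and free storage, the comparison extends to the retailers and to every horizon.

*Proposition 4*

*Under the conditions of Lemma 2, for every $n\ge1$ and $T\ge2$, the manufacturer, each retailer and consumers are strictly better off than under commitment. For fixed $n$, as $T\to\infty$,*

$$\Lambda\sim\frac{a^2\sqrt T}{2b\,(2n+1)^{3/2}},$$

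*and the per-period outcomes converge to those in Table 1.*

Appendix E proves both propositions. Propositions 2 and 4 show that neither term in Proposition 1 can be dropped.

*Table 1 Per-period outcomes with linear demand, refunds and free storage ($a=b=1$)*

| | Commitment | Dynamic, $T\to\infty$ |
|---|---|---|
| Retail price | $\frac{n+2}{2(n+1)}$ | $\frac12$ |
| Manufacturer profit | $\frac{n}{4(n+1)}$ | $\frac{2n^2-n+1}{4n(2n+1)}$ |
| Retailers' joint profit | $\frac{n}{4(n+1)^2}$ | $\frac{2n-1}{4n(2n+1)}$ |
| Channel profit | $\frac{n(n+2)}{4(n+1)^2}$ | $\frac14$ |
| Consumer surplus | $\frac{n^2}{8(n+1)^2}$ | $\frac18$ |

### 3.4 Downstream Competition and Market Power

The limits in Proposition 3 do not depend on $n$. Under its conditions, the per-period gains from downstream competition that Hu et al. (2021) find for consumers, the channel and society disappear in the long run.

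Competition still affects the division of profit. In Table 1, a second retailer raises the manufacturer's profit by one third under commitment. Under the dynamic contract she raises it by 5%, from $1/6$ to $7/40$. The retailers' Lerner index, computed from quantity-weighted average prices, is $1/(n+2)$ under commitment and tends to $(2n-1)/(n(2n+1))$ under the dynamic contract.

## 4. Conclusion

In the equilibria studied here, a long horizon and cheap storage allow linear wholesale prices to approach the integrated outcome. The retailers' stock holds output near the monopoly level on average, although every firm maximises only its own profit.

Two restrictions remain for several retailers. Our proofs use refunds, even though none is paid on the path of Lemma 2. Outside the case covered by that lemma, they also use the potential selection. We do not know whether either restriction can be removed. The necessity of $hT\to0$ is likewise proved only with refunds.

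## Appendices

### A. Proof of Lemma 1 (Existence)

**Case (1): one retailer, no refunds.** We use backward induction on compact payoff sets, in the spirit of Harris (1985).

Suppose $\mathcal K_t$ is a compact set of triples $(I,V,M)$ in which every feasible $I$ occurs. Here $V$ and $M$ are the retailer's and the manufacturer's profits in an SPNE of the $t$-period game from stock $I$. Let $U_t(I)$ be the largest such $V$. Suppose also that these equilibria give the retailer $U_s$, evaluated at her stock, at every history with $s<t$ periods left. Start from $\mathcal K_0=\{(0,0,0)\}$.

In period $t+1$, the retailer's current profit $u$ and the manufacturer's current profit $m$ are continuous in $(I,w,x,J)$. Let $\Gamma$ be the set of $(I,w,x,J,V,M)$ such that $(x,J,V,M)$ maximises $u+V$ over $[0,\bar Q]\times\mathcal K_t$. By the maximum theorem, $\Gamma$ is compact and has a nonempty section at each $(I,w)$. On $\Gamma$ we have $V=U_t(J)$.

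Let $\mu(I,w)$ be the minimum of $m+M$ on that section. It is lower semicontinuous, and so is $\mu(I)=\sup_w\mu(I,w)$. Let $\mathcal K_{t+1}$ consist of the triples $(I,u+V,m+M)$ arising from points of $\Gamma$ with $m+M\ge\mu(I)$. This set is compact. Every $I$ occurs, as we see by maximising $m+M$ at that $I$.

Each such triple is supported as follows. Play its point of $\Gamma$. After any other price $w$, play a point attaining $\mu(I,w)$. After a deviation by the retailer that leaves stock $J'$, play an equilibrium from $\mathcal K_t$ giving her $U_t(J')$. Neither firm gains by deviating, which completes the induction.

**Case (2): refunds.** Suppose $M_t$ is continuous and $W_t$ is bounded and upper semicontinuous. The maximum in (i) is then attained, and its value $H_t(w)$ is continuous in $w$. The set of pairs allowed by (i) is therefore compact. On this set $U_t(J)=H_t(w)+(w+h)J$ is continuous, and hence so is $W_t(J)$.

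It follows that the maximum in (ii) is attained, its value $M_{t+1}$ is continuous, and its maximisers have a closed graph. Choose a maximiser with the greatest channel profit. This makes $W_{t+1}$ upper semicontinuous. After other prices, choose any $J$ allowed by (i). Induction gives existence.

Now take any potential equilibrium. It suffices to check one-period deviations. The manufacturer cannot gain, by (ii). Since the allowed pairs do not depend on the opening stock, (ii) also gives

$$M_t(I)\ge M_t(I')+w_t(I')(I'-I), \tag{A1}$$

where $w_t(I')$ is the price posted at $I'$.

With refunds, a retailer's sales and stock decisions are separable, and her Cournot sales are optimal. Her continuation profit at total stock $J$ is

$$\frac{W_t(J)-M_t(J)}n+w_t(J)\Big(J_j-\frac Jn\Big),$$

because the retailers differ only in their next payment. Suppose she moves the total from $J$ to $J'$, and let $\Delta$ denote the resulting changes. By (A1), her gain is

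$$\frac{\Delta W_t-\Delta M_t}{n}+\frac{n-1}{n}w_t(J')\Delta J-(w+h)\Delta J\ \le\ \Delta U_t-(w+h)\Delta J\ \le\ 0 .\qquad\blacksquare$$

### B. Proof of Lemma 2 (Linear Demand)

Rescale so that $a=b=1$. Write $N=n+1$ and $\varepsilon_t=1-\lambda_t$. From (3), $A_t,B_t\le t$, with $A_t<t$ for $t\ge2$. The relation $NA_t\varepsilon_t=\lambda_tB_t$ gives, by induction,

$$2NA_t-B_t=(2N-1)t+\sum_{s<t}\varepsilon_s^2B_s. \tag{B1}$$

Hence $1\le t/A_t<2N/(2N-1)<N$.

Represent a price by $y\in[1-n,N]$, where $w=(n-1+y)/(2n)$. Then $X=(N-y)/(2N)$. Define

$$F_t(y)=\frac{t(n-1)}{4n}+\frac{2ty-A_ty^2}{4nN},\qquad S_t(y)=\frac t4-\frac{B_ty^2}{4N^2},\qquad Y_t(I)=\max\Big\{\frac{t-NI}{A_t},\,1-n\Big\}.$$

Note that $wX=F_1(y)$ and $R(X)=S_1(y)$.

We claim that in every SPNE, at every history in period $t$, the manufacturer posts $y=Y_t(I)$. His continuation profit is $F_t(y)-wI$, and retailer $j$'s is $(S_t(y)-F_t(y))/n+wI_j$.

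For $t=1$, this follows from uniqueness of the linear Cournot equilibrium. Assume it for $t$, and consider a price $y$ in period $t+1$. Continuation profits depend only on stocks, so sales are again Cournot.

**The retailers' stocks.** The next price is zero exactly when $J\ge\bar I=(t+(n-1)A_t)/N$. Since $\bar I<t$, the storage limits are slack for $J\le\bar I$. Above $\bar I$, a retailer's marginal profit from stock is $-w$. On $[0,\bar I]$, it is

$$\frac1{2n}\Big[\frac{Y_t(J)}{\lambda_t}-y-\frac N{A_t}\Big(J_j-\frac Jn\Big)\Big].$$

Let $w>0$, so that $J\le\bar I$ in equilibrium.

- If $J>0$, the largest holder must not gain by reducing her stock, so $Y_t(J)\ge\lambda_ty$. This excludes $J=\bar I$, since $(1-n)/\lambda_t\le1-n<y$.
- If $J<\bar I$, the smallest holder must not gain by increasing her stock, so $Y_t(J)\le\lambda_ty$.

When $0<J<\bar I$, we get $Y_t(J)=\lambda_ty$, and the largest holder's condition forces equal stocks. Put $\bar y=t/(\lambda_tA_t)>1$. Then $J=(t-\lambda_tA_ty)/N$ for $y\le\bar y$, and $J=0$ for $y\ge\bar y$.

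**The manufacturer's price.** For $y\le\bar y$, substitution and (3) give him $F_{t+1}(y)-wI$ and give the channel $S_{t+1}(y)$. For $y\ge\bar y$, he earns $F_1(y)+F_t(t/A_t)-wI$, which is strictly decreasing.

At $w=0$, the same analysis applies unless $J\ge\bar I$. For $n=1$, that exception gives the same payoffs. For $n\ge2$, it gives him $F_t(1-n)$. This is less than $F_{t+1}(1-n)$, which is his continuation value at a stock where the zero price is not optimal. He can approach $F_{t+1}(1-n)$ with small positive prices, so the exception cannot follow his equilibrium price.

Finally, $\lambda_tA_t<t$ and $A_{t+1}\ge1+\lambda_tA_t$ imply $(t+1)/A_{t+1}<\bar y$. His unique optimum is therefore $Y_{t+1}(I)$, which proves the claim.

Existence follows from Lemma 1. Starting at $I=0$ gives the stated path, with $0<y_t\le t/A_t$. Its stocks are positive because $y_{t+1}<\bar y$. The total order in period $t+1$ is

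$$X+J-I=\frac{n-1+y_{t+1}(1+2\lambda_t\varepsilon_tA_t)}{2N}>0, \tag{B2}$$

where the term $\lambda_t\varepsilon_tA_t$ is read as zero for $t=0$.

**One retailer without refunds.** Assume inductively that the continuation values are those above. If $I\ge(t+1)/2$, she can sell $1/2$ in every period without buying, and the values agree with the refund game.

Otherwise, her choice in the refund game remains optimal at every price where its net order is nonnegative. At any other price $w$, there is by continuity a price $\hat w<w$ at which her net order is zero. Her choice at $\hat w$ is then optimal, since $w\max\{q,0\}\ge\hat wq$ with equality at $q=0$. The manufacturer thus faces a subset of the outcomes of the refund game. By the calculation in (B2), this subset contains his optimum. $\blacksquare$

### C. Proof of Proposition 1 (Upper Bound)

We treat both settings together. In the monopoly setting, $n=1$, $w^*=0$ and $\sigma=Q^*$. Put

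$$L=nT\bar Q,\qquad c=R^*+hL,\qquad e=h\sigma T^2/2,\qquad \rho=R^*/n-w^*Q^*+\sigma w^* .$$

For $0\le t\le T-1$ and real $w$, define

$$H_t(w)=\sup_{0\le J\le nt\bar Q}\{U_t(J)-(w+h)J\},\qquad C_t(w)=\inf\{M+wI\}.$$

The infimum runs over all histories with $t$ periods left, where $I$ is the total stock and $M$ is the manufacturer's continuation profit. Both functions are finite and $L$-Lipschitz, and $H_t$ is convex.

Every feasible stock occurs at some history, and there $n(U_t(I)+M)$ is the channel's continuation profit. This is at most $tR^*$. Therefore

$$\ell_t(w):=tR^*/n-H_t(w)-C_t(w)\ge0,\qquad \ell_0=0 .$$

We shall bound $\ell_{T-1}$ uniformly on $[0,a]$. Below, inequalities that link $t$ to $t+1$ are for $t\le T-2$.

**Step 1: the retailers' options.** For every $J\in[0,nt\bar Q]$,

$$U_{t+1}(J)\ge U_t(J)-(1-\tfrac1n)R^*-hJ, \tag{C1}$$

$$U_{t+1}(J+\sigma)\ge U_t(J)+\rho-hJ. \tag{C2}$$

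In the monopoly setting, the retailer obtains these amounts by ordering nothing and selling $0$ or $Q^*$, respectively.

In the Cournot setting, let $(w,J^\circ)$ be played at stock $I$, and put $r(w)=R(X(w))/n-wX(w)$. By (i),

$$U_{t+1}(I)=r(w)+wI+U_t(J^\circ)-(w+h/n)J^\circ\ \ge\ r(w)+w(I-J)+U_t(J)-hJ .$$

Now $r(w)\ge G(w)-(1-\frac1n)R^*$. Since $G\ge0$, taking $I=J$ gives (C1). Assumption 1 gives $r(w)+\sigma w\ge\rho$, so taking $I=J+\sigma$ gives (C2).

**Step 2: the manufacturer's options.** Take a history in period $t+1$, with stock $I$ and manufacturer's continuation profit $M$. He can post any $w\in[0,a]$. If this leads to total sales $Q$ and stock $J$, he is paid at least $w(Q+J-I)$. Thus, for every real $\eta$,

$$M+wI\ge wQ+C_t(w-\eta)+\eta J. \tag{C3}$$

Write $D_t=C_{t+1}-C_t$. Taking $\eta=0$ shows that $D_t\ge0$ on $[0,a]$, and that

$$D_t(w)\ge wX(w)\quad\text{in the Cournot setting.} \tag{C4}$$

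In both settings, therefore, $C_t(w^*)\ge tw^*Q^*$. Iterating (C2) from zero stock gives

$$H_t(w^*)\ge t(R^*/n-w^*Q^*)-h\sigma t(t+1)/2 .$$

These two bounds give the first inequality below, and (C1) gives the second:

$$\ell_t(w^*)\le e,\qquad \ell_{t+1}\le\ell_t+c-D_t. \tag{C5}$$

**Step 3: the stock chosen.** Let $H_t$ be differentiable at $w$. Any limit point $\tilde J$ of a maximising sequence for $H_t(w)$ yields a supporting line with slope $-\tilde J$. Hence every maximising sequence converges to $-H_t'(w)$. In the Cournot setting, the stock in (C3) is therefore $J=-H_t'(w)$.

In the monopoly setting, the retailer maximises $\psi(J)+U_t(J)-(w+h)J$, where

$$\psi(J)=\max_{0\le x\le\bar Q}\{R(x)+w\min(J,I-x)\}$$

is nondecreasing. Suppose her choice $J$ were below $-H_t'(w)$. The terms of a maximising sequence would eventually exceed $J$. Comparing her choice with those terms would give $U_t(J)-(w+h)J\ge H_t(w)$, and so $J=-H_t'(w)$, a contradiction. Hence $J\ge-H_t'(w)$.

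Taking the infimum over histories in (C3), we obtain for almost every $w\in[0,a]$

$$D_t(w)\ge-\eta H_t'(w)+C_t(w-\eta)-C_t(w). \tag{C6}$$

This holds for $\eta\ge0$ in the monopoly setting and for all $\eta$ in the Cournot setting.

**Step 4: a large loss gives the manufacturer a large gain.** Let $w^*\le v\le a$ and $\eta\ge0$. The Lipschitz bound gives

$$\int_{w^*}^v[C_t(w-\eta)-C_t(w)]\,dw=-\int_0^\eta[C_t(v-u)-C_t(w^*-u)]\,du\ \ge\ -\eta[C_t(v)-C_t(w^*)]-L\eta^2 .$$

Integrating (C6) over $[w^*,v]$ and using $D_t\ge0$, we get

$$\int_0^aD_t\ \ge\ \eta[\ell_t(v)-\ell_t(w^*)]-L\eta^2. \tag{C7}$$

The case $0\le v<w^*$ arises only in the Cournot setting. There, apply (C6) with $-\eta$ and integrate over $[v,w^*]$. This again gives (C7).

Let $m_t=\max_{[0,a]}\ell_t$ and $\theta=e+\sqrt{8Lac}$. If $m_t\ge\theta$, take $v$ to be a maximiser and $\eta=(\theta-e)/(2L)$. Then (C7) gives $\int_0^aD_t\ge2ac$. By (C5),

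$$m_t\ge\theta\quad\Longrightarrow\quad\int_0^a\ell_{t+1}\le\int_0^a\ell_t-ac. \tag{C8}$$

**Step 5: the uniform bound.** Let $s\le T-1$ be the largest index with $m_s<\theta$, which exists because $m_0=0$. Put $k=T-1-s$.

If $k\ge1$, then (C5) gives $\int_0^a\ell_{s+1}\le a(\theta+c)$. By (C8), each of the next $k-1$ steps lowers this integral by at least $ac$. The integral stays nonnegative, so $kc\le\theta+2c$. This also holds if $k=0$. Since $m_{t+1}\le m_t+c$,

$$m_{T-1}\le\theta+kc\le2(\theta+c).$$

**Step 6: the opening period.** The initial stock is zero, so $\psi$ is constant. In both settings, the opening price $w$ is therefore followed by a stock $J$ attaining $H_{T-1}(w)$. Opening revenue is nonnegative. If $M$ is the manufacturer's subsequent profit, total channel profit is at least

$$-hJ+n\big(U_{T-1}(J)+M\big)\ \ge\ n\big(H_{T-1}(w)+C_{T-1}(w)\big)\ \ge\ (T-1)R^*-nm_{T-1}.$$

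Hence $\Lambda\le R^*+2n(\theta+c)$. Finally, $\sqrt{8Lac}\le\sqrt{8aLR^*}+L\sqrt{8ah}$ and $T\sqrt h\le1+hT^2$, which give the stated bound. $\blacksquare$

### D. Proof of Proposition 2 (Lower Bound)

We may assume $h>0$. The derivative of $wX(w)$ at $w^*$ is $\sigma>0$. Fix $v\in(w^*,a)$ with $g=vX(v)-w^*Q^*>0$, and put

$$\delta=\min\{v-w^*,\ g/(4\sigma)\},\qquad d=R^*-R(X(w^*+\delta))>0 .$$

Let $w_t$ and $I_t$ be the prices and opening stocks on the equilibrium path. Then $\Lambda=\sum_{t=1}^T\Lambda_t$, where $\Lambda_t=R^*-R(X(w_t))+hI_t\ge0$.

**Case (1): $h\le\delta/2$.** Let $k=\lfloor\min\{T/3,\delta/(2h)\}\rfloor\ge1$. Take $1\le t\le T-1-k$ and $s=t+k$. Suppose that $w_t$ and $w_{s+1}$ are both at most $w^*+\delta$.

Since $w_t\le v$, (A1) gives $C_t(v)\ge M_t(I_t)$. By (C4),

$$M_s(I_s)+aI_s\ \ge\ C_s(v)\ \ge\ M_t(I_t)+k(w^*Q^*+g). \tag{D1}$$

Put $Z=I_t+k\sigma$. Rule (i) in period $s+1$ gives $U_s(I_s)\ge U_s(Z)-(w_{s+1}+h)Z$. Iterating (C2) gives $U_s(Z)\ge U_t(I_t)+k\rho-khZ$. Also $w_{s+1}Z\le aI_t+k\sigma(w^*+\delta)$ and $(k+1)h\le\delta\le a$. Therefore

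$$U_s(I_s)\ge U_t(I_t)+k(R^*/n-w^*Q^*)-2k\sigma\delta-2aI_t. \tag{D2}$$

Add (D1) and (D2), and use $U+M=W/n$ and $W_s(I_s)-W_t(I_t)\le kR^*$. This gives

$$2a(I_s+I_t)\ge kg-2k\sigma\delta\ge kg/2 .$$

If instead one of the two prices exceeds $w^*+\delta$, that period loses at least $d$ in revenue. In either event,

$$\Lambda_t+\Lambda_s+\Lambda_{s+1}\ge\min\{d,\ hkg/(4a)\}.$$

Summing over $t$ yields $3\Lambda\ge(T-1-k)\min\{d,hkg/(4a)\}$. The bound follows from $T-1-k\ge T/3$ and $hk\ge\min\{hT/6,\delta/4\}$.

**Case (2): $h>\delta/2$.** By always posting $v$, the manufacturer earns $TvX(v)$. Hence

$$T(w^*Q^*+g)\le\sum_{t=1}^Tw_tX(w_t)+\sum_{t=1}^{T-1}(w_{t+1}-w_t)I_t ,$$

where the right side is his equilibrium profit. Since $R(X(w))<R^*$ for $w\ne w^*$, compactness gives a constant $K_1$ such that, on $[0,a]$,

$$wX(w)\le w^*Q^*+g/2+K_1[R^*-R(X(w))].$$

It follows that $Tg/2\le\max\{K_1,2a/\delta\}\Lambda$.

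The equivalence in the proposition follows by combining the lower bound with Proposition 1. $\blacksquare$

### E. Proofs of Propositions 3 and 4 (Comparisons)

**Proposition 3.** Suppose the manufacturer always posts $w^C$. In the Cournot setting, total net orders are $TX(w^C)$. In the monopoly setting, the retailer sells at least $X(w^C)$ in each period, since extra sales cost at most $w^C$ per unit and do not change her continuation profit at a given closing stock. Her total purchases cover her total sales. Either way, he secures his commitment profit.

By Proposition 1, $\Lambda/T\to0$. The fraction of periods in which output lies outside any given neighbourhood of $Q^*$ therefore tends to zero. Output is bounded, so the time averages converge by continuity. The strict comparisons follow from $X(w^C)<Q^*$. $\blacksquare$

**Proposition 4.** Use the notation of Appendix B, and write $y=y_T=T/A_T>1$. The manufacturer's profit and the loss are

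$$\frac{T(n-1)}{4n}+\frac{Ty}{4nN}\qquad\text{and}\qquad\Lambda=\frac{\sum_ty_t^2}{4N^2}=\frac{B_Ty^2}{4N^2}. \tag{E1}$$

Under commitment, they are $T(n-1)/(4n)+T/(4nN)$ and $T/(4N^2)$. The manufacturer gains because $y>1$.

By (B1), $B_T\le2NA_T-(2N-1)T$. Hence

$$B_Ty^2/T\le1-(y-1)\big((2n+1)y-1\big)<1 .$$

The retailers share their joint gain equally, and this gain is

$$\frac{T}{4N^2}\Big[1-\frac{B_Ty^2}T-\frac Nn(y-1)\Big]\ \ge\ \frac{T(y-1)}{4N^2}\Big[(2n+1)y-2-\frac1n\Big]>0 .$$

Moreover, $\sum_ty_t^2<T$ implies $\sum_ty_t<T$. Average output therefore exceeds its commitment level $n/(2N)$. Consumer surplus $Q^2/2$ is increasing and convex, so consumers gain too.

For the asymptotics, (3) gives

$$B_{t+1}-B_t=1-\frac{(1+\lambda_t)B_t^2}{NA_t+B_t}\le1-\frac{B_t^2}{(N+1)t}. \tag{E2}$$

By induction, $B_t\le1+\sqrt{(N+1)t}$. Since $A_t\ge t/2$, we have $\varepsilon_t=O(t^{-1/2})$. Then (B1) gives

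$$A_t=\frac{2n+1}{2N}\,t+O(\sqrt t).$$

Put $\beta_t=\frac12\sqrt{(2n+1)t}$. The equality in (E2) becomes

$$B_{t+1}-B_t=1-(1+o(1))(B_t/\beta_t)^2 .$$

Fix $\xi\in(0,1)$. For large $t$, $B_t$ falls by at least a fixed amount whenever it exceeds $(1+\xi)\beta_t$. It rises by at least a fixed amount whenever it is below $(1-\xi)\beta_t$. Its increments are bounded, while $\beta_t\to\infty$ and $\beta_{t+1}-\beta_t\to0$. Hence $B_t/\beta_t\to1$.

Substituting $B_T\sim\beta_T$ and $y\to2N/(2n+1)$ into (E1) gives the stated loss and the profit limits. The remaining limits in Table 1 follow from $\frac1T\sum_ty_t^2\to0$. $\blacksquare$
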